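# Uncoordinated Gossip for Convex Stochastic Optimization: A Logarithmic Barrier and an Algorithm That Removes It

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of a sum of convex functions with bounded subgradients by agents that meet in pairs at Poisson times with unknown constant rates. The classical gossip method uses a stepsize that depends only on an agent's own update counter. We show that, without projections and with unequal update rates, every common bounded nonnegative stepsize rule has worst-case error $\Omega(1/\log t)$ at time $t$, however the iterates are averaged. We then give an algorithm with the same communication, one pairwise average per meeting, in which each agent runs a local solver of its choice and knows nothing about the network. The expected error of each agent's time-averaged iterate is at most the sum of the solvers' average regrets plus $O(1/t)$. With stochastic subgradients of bounded variance, this gives the rate $O(1/\sqrt t)$, with a leading term that does not involve the spectral gap. With proximal steps, or exact gradients of smooth functions, it gives $O(1/t)$.**

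## I. Introduction

Ram, Nedić and Veeravalli [17] proposed a gossip algorithm for minimizing a sum of functions held by different agents. Two agents that meet average their iterates, and each then takes a stochastic subgradient step with stepsize $1/n$, where $n$ counts its own updates. This stepsize cancels the differences between update rates, so no agent needs a global clock or any knowledge of the network. The analysis in [17] gives almost sure convergence, but for convex functions it yields only an $O(1/\log t)$ rate for a weighted average. A centralized method attains $O(1/\sqrt t)$. In this paper, we ask whether this exponential gap is the price of having no coordination.

Faster methods generally use more information or stronger oracles. Gossip dual averaging [4] and a recent primal-dual gossip method [20] are analyzed with stepsizes that involve the activation probabilities. Rescaled asynchronous SGD [11] uses a server and the workers' speeds, and AsySPA [23] exchanges counters. The accelerated method of [12] uses a common clock and spectral parameters. Local-clock stepsizes also appear in [1], [13] and [19]. The last of these treats smooth functions with bounded delays and communicates a gradient tracker. Asynchronous ADMM [8], [22] needs no rates, but it uses proximal steps and stores a variable for each link. Locally adaptive stepsizes can make decentralized gradient methods fail to converge [3].

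A related question is whether the network must affect the leading term of the error. For the synchronous subgradient method with stepsize $1/\sqrt t$, it does [15]. Synchronous primal-dual methods tuned to the network avoid this [10], [18].

We make three contributions. First, we give a gossip algorithm in which *the agents need not coordinate their stepsizes, or even use the same optimization method*. Its error is the sum of the local average regrets plus a network term of order $1/t$. Second, under the convexity and noise assumptions of [17], we obtain *the rate $O(1/\sqrt t)$ with a leading term free of the spectral gap*. An agent stores a fixed number of vectors, sends only its iterate, and does not identify its partner. We know of no earlier method with these properties. Third, we prove that *no common bounded counter-based stepsize lets the iteration of [17] beat the logarithmic rate* when the update rates differ.

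Several ingredients are borrowed. The algorithm is modeled on Douglas–Rachford splitting [5], and its cumulative inflow acts as the integral state of [21]. Bounding an error by a sum of regrets is familiar from games [7]. We also use the be-the-leader argument [9], optimistic regularized learning [16], and the pseudoinverse Laplacian norm with effective resistances, as in [6].

Section II describes the problem and the algorithm, and Section III contains the local and network estimates. Section IV proves the rates, and Section V proves the lower bounds. Section VI discusses what remains open.

## II. Problem, algorithm and assumptions

There are $m\ge2$ agents. Each link $\{i,j\}$ of a connected graph produces *contacts* according to a Poisson process of rate $q_{ij}>0$, independently of the other links. Both agents update at a contact, so agent $i$ updates at rate $\gamma_i=\sum_jq_{ij}$. Let $\Gamma_i(t)$ be its number of updates up to time $t$. The model of [17] is the case $q_{ij}=1/\deg(i)+1/\deg(j)$. The agents wish to solve

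$$\text{minimize}\quad f(x):=\sum_{i=1}^mf_i(x)\quad\text{over }x\in\mathbb R^d, \tag{1}$$

where only agent $i$ has access to $f_i$.

Let $L=\sum_{\{i,j\}}q_{ij}(e_i-e_j)(e_i-e_j)^\top$ be the Laplacian, and let $L^+$ be its pseudoinverse. We write $\chi_1$ for the reciprocal of the smallest positive eigenvalue of $L$. We write $\chi_2$ for the largest effective resistance $(e_i-e_j)^\top L^+(e_i-e_j)$ of a link. These quantities appear only in the analysis.

A *counter-based method* is specified by a nonnegative sequence $a(n)$ common to all agents. The iterates start at $0$. At its $n$-th update, an agent sets

$$x\leftarrow\bar x-a(n)\,g, \tag{2}$$

where $\bar x$ is the average of the two agents' iterates and $g$ is a stochastic subgradient of its own function at $\bar x$. The algorithm of [17] has $a(n)=1/n$.

### A. Gossip with Local Solvers

We describe one agent $j$, and a subscript $n$ refers to its own $n$-th update. The agent keeps vectors $x_n,s_n,Z_n$ and a scalar $Q_n$, all initially zero.

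As soon as update $n-1$ is over (at time $0$ if $n=1$), the agent passes the vector

$$v_n=2x_{n-1}-s_{n-1}$$

to its *local solver*. The solver returns an answer $p_n\in\mathbb R^d$, which may depend arbitrarily on the agent's past. At the next contact, the agent receives its partner's iterate $x'$ and sets

$$
\begin{aligned}
&r_n=p_n-x_{n-1},\qquad Z_n=Z_{n-1}+r_n,\\
&(Q_{n-1}+\|s_n\|^2)\,s_n=Z_n,\qquad Q_n=Q_{n-1}+\|s_n-s_{n-1}\|^2,\\
&x_n=\tfrac12(x_{n-1}+x')+s_n-s_{n-1}.
\end{aligned} \tag{3}
$$

The equation for $s_n$ has a unique solution, which is a multiple of $Z_n$ found from a scalar cubic. The recursion (3) has no tunable parameters.

We analyze three solvers, and different agents may use different ones.

**(S) Stochastic subgradient.** The agent picks any $b_j>0$ and sets $\beta_n=b_j\sqrt n$ and $Y_0=0$. Then

$$p_n=\frac{v_n-Y_{n-1}}{1+\beta_n},\qquad Y_n=g_n-\beta_np_n,$$

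where $g_n=\nabla f_j(p_n)+\epsilon_n$ is a noisy subgradient obtained at the $n$-th update.

**(G) Exact gradient.** If $\nabla f_j$ is $\ell_j$-Lipschitz, the agent sets $p_0=0$ and

$$p_n=\frac{\ell_jp_{n-1}+v_n-\nabla f_j(p_{n-1})}{1+\ell_j}.$$

**(P) Proximal.** The answer $p_n$ minimizes $f_j(p)+\frac12\|p-v_n\|^2$.

Let $x_i(t)$ be the iterate of agent $i$ at time $t$. The agent's estimate of a solution is

$$\hat x_i(t)=\frac1t\int_0^tx_i(t')\,dt'.$$

Computing it requires only a private stopwatch of arbitrary constant speed, and it is never fed back into (3). Theorem 3 dispenses with the stopwatch.

### B. Assumptions

*Assumption 1:* Each $f_i$ is convex on $\mathbb R^d$, and its subgradients have norm at most $C$. The function $f$ attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le R$.

Throughout, future contacts are independent of the entire past. The next assumption is needed only for solver (S).

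*Assumption 2:* Given the past and the current contact, each error $\epsilon_n$ has mean zero and second moment at most $\nu^2$.

We put $G^2=C^2+\nu^2$.

## III. Preliminaries

Let $S_n=\sum_{k\le n}\|r_k\|^2$. We write $s_j(t)$, $Z_j(t)$, $Q_j(t)$ and $S_j(t)$ for the values of agent $j$ at time $t$. We write $p_j(t)$ for its pending answer and put $r_j(t)=p_j(t)-x_j(t)$. A bold symbol stacks the vectors of all agents, and $L$ acts on the agent index. We put $\|\mathbf z\|_+^2=\langle\mathbf z,L^+\mathbf z\rangle$.

### A. Stopping Times

Call a stopping time $\sigma$ *tame* if some constant bounds $\sigma$, the number of contacts in $[0,\sigma]$, and the answers pending before $\sigma$. The variables in (3) are then bounded up to time $\sigma$.

Any finite stopping time $\sigma$ can be approximated by tame ones. Let $\sigma_k$ be the minimum of $\sigma$, $k$, the time of the $k$-th contact, and the first time that a pending answer has norm above $k$. Each $\sigma_k$ is tame, and almost surely $\sigma_k=\sigma$ for all large $k$.

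We use the standard compensation formulas. Let $\phi$ be a predictable process that is bounded up to a tame time $\sigma$. Then the sum of $\phi$ over the contacts of $\{i,j\}$ in $[0,\sigma]$, minus $q_{ij}\int_0^\sigma\phi\,dt$, has mean zero and second moment $q_{ij}\mathsf E\int_0^\sigma\|\phi\|^2dt$. Such differences are uncorrelated for distinct links.

### B. The Local Correction

The rule for $s_n$ has the following property. The weight $\kappa$ will represent the network, which the agent does not know.

*Lemma 1:* For every sequence $\{r_k\}$, and all $n$, $z\in\mathbb R^d$ and $\kappa\ge0$,

$$\sum_{k=1}^n\langle r_k,z-s_{k-1}\rangle+\kappa Q_n\le\frac{S_n}4+\frac{\|z\|^4}4+9\Big(\kappa+1+\frac{\|z\|^2}2\Big)^2.$$

*Proof:* Put $Q_{-1}=0$ and $\Delta_k=\|s_k-s_{k-1}\|^2$. For $k\ge0$, the point $s_k$ minimizes

$$H_k(s)=\tfrac12Q_{k-1}\|s\|^2+\tfrac14\|s\|^4-\langle Z_k,s\rangle.$$

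For any vectors $s$ and $h$, with $w=\langle s,h\rangle$, we have

$$
\begin{aligned}
\tfrac14\|s+h\|^4-\tfrac14\|s\|^4-\|s\|^2w
&=\tfrac12\|s\|^2\|h\|^2+\tfrac14(2w+\|h\|^2)^2\\
&\ge\tfrac12w^2+\tfrac14(2w+\|h\|^2)^2\ge\tfrac1{12}\|h\|^4.
\end{aligned}
$$

Since $Q_k$ is nondecreasing and $\nabla H_{k-1}(s_{k-1})=0$, it follows that

$$H_k(s_k)+\langle r_k,s_k\rangle\ge H_{k-1}(s_k)\ge H_{k-1}(s_{k-1})+\tfrac12Q_{k-2}\Delta_k+\tfrac1{12}\Delta_k^2. \tag{4}$$

Moreover,

$$Q_n^2=\sum_{k\le n}\big(2Q_{k-2}\Delta_k+2\Delta_{k-1}\Delta_k+\Delta_k^2\big)\le\sum_{k\le n}\big(2Q_{k-2}\Delta_k+3\Delta_k^2\big),$$

where $\Delta_0=0$. Summing (4) and using $H_n(s_n)\le H_n(z)$, we obtain

$$\sum_{k\le n}\langle r_k,z-s_k\rangle\le\tfrac12Q_n\|z\|^2+\tfrac14\|z\|^4-\tfrac1{36}Q_n^2.$$

To finish, add the inequalities $\langle r_k,s_k-s_{k-1}\rangle\le\frac14\|r_k\|^2+\Delta_k$, and use $AQ_n-Q_n^2/36\le9A^2$ with $A=\kappa+1+\|z\|^2/2$. ■

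### C. Agent Consensus

For a tame $\sigma$, define the total disagreement

$$W=\mathsf E\int_0^\sigma\sum_{\{i,j\}}q_{ij}\|x_i-x_j\|^2\,dt.$$

*Lemma 2:* We have $W\le72\chi_1\sum_j\gamma_j\,\mathsf EQ_j(\sigma)$.

*Proof:* Let $u_i=x_i-\frac1m\sum_lx_l$. Consider a contact of $\{i,j\}$, and let $d_i,d_j$ be the increments of $s_i,s_j$. Averaging decreases $\|\mathbf u\|^2$ by $\frac12\|x_i-x_j\|^2$. Adding the increments then increases it by at most

$$2\langle u_i,d_i\rangle+2\langle u_j,d_j\rangle+\langle x_j-x_i,d_i-d_j\rangle+\|d_i\|^2+\|d_j\|^2,$$

where $\mathbf u$ and $\mathbf x$ are taken just before the contact. By Young's inequality, the total change is at most

$$-\frac38\|x_i-x_j\|^2+\sum_{l\in\{i,j\}}\Big(\frac{\|u_l\|^2}{8\chi_1\gamma_l}+(5+8\chi_1\gamma_l)\|d_l\|^2\Big).$$

Sum over the contacts and take expectations. Since $\mathbf u(0)=0$ and $\|\mathbf u\|^2\le\chi_1\langle\mathbf x,L\mathbf x\rangle$, we get

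$$0\le-\tfrac38W+\tfrac18W+\sum_l(5+8\chi_1\gamma_l)\,\mathsf EQ_l(\sigma).$$

The same spectral inequality, applied to $e_l$, gives $\chi_1\gamma_l\ge1-1/m\ge1/2$. The result follows. ■

The vector $y_i=x_i-s_i$ is the net amount that agent $i$ has received through averaging. Hence $\sum_iy_i=0$ at all times.

*Lemma 3:* Let $\sigma$ be tame. Let $\boldsymbol\mu$ be any random vector, possibly depending on the whole trajectory, with $\sum_j\mu_j=0$ and $\|\boldsymbol\mu\|\le mC$. Then

$$\mathsf E\int_0^\sigma\langle\mathbf y-\boldsymbol\mu,\mathbf x\rangle\,dt\le2\chi_1m^2C^2+36\chi_1\chi_2\sum_j\gamma_j\,\mathsf EQ_j(\sigma).$$

*Proof:* At a contact of $\{i,j\}$, the vector $\mathbf y$ changes by $-\frac12(e_i-e_j)\otimes(x_i-x_j)$. Its drift is therefore $-\frac12L\mathbf x$. Let $\Theta$ be the expected sum of the squared $\|\cdot\|_+$-norms of its jumps up to $\sigma$, so that $\Theta\le\chi_2W/4$.

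Put $\mathbf N=\mathbf y(\sigma)+\frac12\int_0^\sigma L\mathbf x\,dt$. The compensation formulas and the identity $LL^+\mathbf y=\mathbf y$ give

$$\mathsf E\|\mathbf N\|_+^2=\Theta,\qquad \mathsf E\|\mathbf y(\sigma)\|_+^2=\Theta-\mathsf E\int_0^\sigma\langle\mathbf y,\mathbf x\rangle\,dt.$$

Since $LL^+\boldsymbol\mu=\boldsymbol\mu$, on every sample path we have

$$-\int_0^\sigma\langle\boldsymbol\mu,\mathbf x\rangle\,dt=2\langle L^+\boldsymbol\mu,\mathbf y(\sigma)-\mathbf N\rangle\le2\|\boldsymbol\mu\|_+^2+\|\mathbf y(\sigma)\|_+^2+\|\mathbf N\|_+^2.$$

The quantity in the lemma is thus at most $2\chi_1m^2C^2+2\Theta$. Lemma 2 completes the proof. ■

## IV. Convergence Analysis

We measure the solver of agent $j$ by its *regret*

$$\mathrm{Reg}_j(t)=\sum_{n\le\Gamma_j(t)}\Big(f_j(p_n)-f_j(x^*)+\langle p_n-v_n,\,p_n-x^*\rangle\Big).$$

This is the usual regret against $x^*$ for the convex losses $p\mapsto f_j(p)+\langle p_n-v_n,p\rangle$. Define

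$$K=2\chi_1m^2C^2+10\sum_{j=1}^m\frac{\big(1+(R+C)^2+36\chi_1\chi_2\gamma_j^2\big)^2}{\gamma_j}.$$

The constant $K$ does not depend on the time, the dimension, the noise or the solvers.

*Theorem 1:* Let Assumption 1 hold, and let the agents run (3) with arbitrary local solvers. Suppose that $B_1,\dots,B_m$ are nondecreasing functions such that $\mathsf E\,\mathrm{Reg}_j(\sigma)\le B_j(\mathsf E\sigma)$ for every tame $\sigma$. Then, for every agent $i$ and all $t>0$,

$$\mathsf Ef(\hat x_i(t))-f^*\le\sum_{j=1}^m\frac{B_j(t)}{\gamma_jt}+\frac Kt.$$

*Proof:* Let $\sigma$ be tame. Unless they appear under an integral, the processes below are evaluated at $\sigma$.

At any update we have $p=x+r$ and $v=x+y$, where $x$, $s$ and $y=x-s$ are the values before the update. Hence

$$\langle p-v,p-x^*\rangle=\|r\|^2+\langle r,s-x^*\rangle-\langle y,x-x^*\rangle.$$

Sum this identity over the updates of agent $j$, divide by $\gamma_j$, and apply the compensation formula. Then sum over $j$ and use $\sum_jy_j=0$. This gives

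$$
\begin{aligned}
\mathsf E\int_0^\sigma\Big(\sum_jf_j(p_j)-f^*\Big)dt
={}&\sum_j\frac1{\gamma_j}\mathsf E\Big[\mathrm{Reg}_j-S_j+\sum_{n\le\Gamma_j}\langle r_{j,n},x^*-s_{j,n-1}\rangle\Big]\\
&+\mathsf E\int_0^\sigma\langle\mathbf y,\mathbf x\rangle\,dt.
\end{aligned} \tag{5}
$$

We next bound the left side from below. Put $\hat x=\hat x_i(\sigma)$, with $\hat x=0$ if $\sigma=0$. Let $\lambda_j$ be the least-norm subgradient of $f_j$ at $\hat x$. Set $\mu_j=\lambda_j$ for $j\ne i$ and $\mu_i=-\sum_{j\ne i}\lambda_j$, so that $\boldsymbol\mu$ satisfies the conditions of Lemma 3. Since $\sigma\hat x=\int_0^\sigma x_i\,dt$, the subgradient inequality gives

$$\int_0^\sigma\sum_jf_j(p_j)\,dt\ge\sigma f(\hat x)+\sum_j\Big\langle\lambda_j,\int_0^\sigma r_j\,dt\Big\rangle+\int_0^\sigma\langle\boldsymbol\mu,\mathbf x\rangle\,dt. \tag{6}$$

Write $\gamma_j\int_0^\sigma r_j\,dt=Z_j-M_j$. The compensation formulas give $\mathsf E\|M_j\|^2=\mathsf ES_j$, and therefore

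$$\mathsf E\langle\lambda_j,M_j\rangle\le C^2+\tfrac14\mathsf ES_j.$$

Put $z_j=x^*-\lambda_j$ and $\kappa_j=36\chi_1\chi_2\gamma_j^2$. Combining (5), (6) and Lemma 3, we obtain

$$
\begin{aligned}
\mathsf E\big[\sigma(f(\hat x)-f^*)\big]\le{}&2\chi_1m^2C^2+\sum_j\frac1{\gamma_j}\mathsf E\Big[\mathrm{Reg}_j-\tfrac34S_j+C^2\Big]\\
&+\sum_j\frac1{\gamma_j}\mathsf E\Big[\sum_{n\le\Gamma_j}\langle r_{j,n},z_j-s_{j,n-1}\rangle+\kappa_jQ_j\Big].
\end{aligned}
$$

Lemma 1 holds on every sample path, so it applies to the random point $z_j$. We have $\|z_j\|\le\rho:=R+C$, and

$$C^2+\tfrac14\rho^4+9\big(\kappa_j+1+\tfrac12\rho^2\big)^2\le10(1+\rho^2+\kappa_j)^2.$$

Consequently,

$$\mathsf E\big[\sigma(f(\hat x_i(\sigma))-f^*)\big]+\sum_j\frac{\mathsf ES_j(\sigma)}{2\gamma_j}\le\sum_j\frac{\mathsf E\,\mathrm{Reg}_j(\sigma)}{\gamma_j}+K. \tag{7}$$

Apply (7) to the tame approximations of $t$. The random variables on the left are nonnegative, so Fatou's lemma gives the result. ■

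We now bound the regrets of the three solvers. Put $c_j=b_jR^2/2+G^2/b_j$.

*Theorem 2:* Let Assumptions 1 and 2 hold. Then Theorem 1 applies with $B_j(t)=c_j\sqrt{\gamma_jt}$ for solver (S), $B_j(t)=\ell_jR^2/2$ for solver (G), and $B_j(t)=0$ for solver (P). In particular, if all agents use (S), then for every $i$ and all $t>0$,

$$\mathsf Ef(\hat x_i(t))-f^*\le\sum_{j=1}^m\frac{c_j}{\sqrt{\gamma_jt}}+\frac Kt. \tag{8}$$

*Proof:* Put $h_k=p_k-v_k$. For (P), the vector $-h_k$ is a subgradient of $f_j$ at $p_k$, so every term of the regret is nonpositive.

For (G), we have $\nabla f_j(p_{k-1})+h_k=-\ell_j(p_k-p_{k-1})$. By smoothness and convexity, the $k$-th term of the regret is at most

$$\langle\nabla f_j(p_{k-1})+h_k,\,p_k-x^*\rangle+\tfrac{\ell_j}2\|p_k-p_{k-1}\|^2=\tfrac{\ell_j}2\big(\|p_{k-1}-x^*\|^2-\|p_k-x^*\|^2\big).$$

These bounds telescope.

For (S), we have $Y_{k-1}=-\beta_kp_k-h_k$ and $Y_k=g_k-\beta_kp_k$. Thus $Y_k-Y_{k-1}=g_k+h_k$ and

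$$\langle g_k+h_k,p_k\rangle=\frac{\|Y_{k-1}\|^2-\|Y_k\|^2+\|g_k\|^2-\|h_k\|^2}{2\beta_k}.$$

Let $D_n=\|Y_n+\beta_nx^*\|^2/(2\beta_n)$ and $D_0=0$. Since $\beta_k$ is increasing, summation gives

$$\sum_{k\le n}\langle g_k+h_k,p_k-x^*\rangle+D_n\le\frac{\beta_nR^2}2+\sum_{k\le n}\frac{\|g_k\|^2}{2\beta_k}.$$

Take $n=\Gamma_j(\sigma)$. Both $p_k$ and the event $\{k\le\Gamma_j(\sigma)\}$ are determined before $\epsilon_k$ is drawn. The subgradient inequality and Assumption 2 therefore yield

$$\mathsf E\big[\mathrm{Reg}_j(\sigma)+D_{\Gamma_j(\sigma)}\big]\le c_j\,\mathsf E\sqrt{\Gamma_j(\sigma)}\le c_j\sqrt{\gamma_j\mathsf E\sigma}. \tag{9}$$

This proves the theorem. ■

The bound (8) holds for all positive $b_j$, for example $b_j=1$. If the agents know $G$ and $R$, the choice $b_j=\sqrt2G/R$ gives $c_j=\sqrt2GR$. In the model of [17] we have $\gamma_j\ge1$, so the leading term is then at most $\sqrt2\,mGR/\sqrt t$ on every connected graph. Up to a constant, this is the standard bound for $t$ centralized subgradient steps on $f$.

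The next result uses only the update counter. Let $\check x_{i,n}=\frac1n\sum_{k=0}^{n-1}x_{i,k}$ be the plain average of the first $n$ iterates of agent $i$.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let all agents use (S). Put $A_i=\sum_jc_j\sqrt{\gamma_i/\gamma_j}$. Then

$$\mathsf Ef(\check x_{i,n})-f^*\le\frac{A_i+5mC\sqrt{A_i/b_i}}{\sqrt n}+O\Big(\frac1n\Big),$$

where the implied constant depends only on the network, $C$, $\nu$, $R$ and the $b_j$.

*Proof:* Let $T_n$ be the time of the $n$-th update of agent $i$. Put $\tau=\gamma_iT_n/n$, $\hat x=\hat x_i(T_n)$ and $\Lambda_n=A_i\sqrt n+\gamma_iK$. Since $\mathsf ET_n=n/\gamma_i$, relations (7) and (9) and Fatou's lemma give, for agent $i$,

$$\mathsf E\big[n\tau(f(\hat x)-f^*)+\tfrac12S_n+D_n\big]\le\Lambda_n. \tag{10}$$

Let $V_n=\frac1n\sum_{k=1}^n\mathsf E\|x_{k-1}-x^*\|^2$. We have

$$x_{k-1}-x^*=-\frac{Y_k+\beta_kx^*}{\beta_k}+\frac{g_k}{\beta_k}-r_k,$$

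so (10) implies

$$V_n\le\frac3n\Big(2\Lambda_n+\sum_{k\le n}\Big(\frac{2\Lambda_k}{\beta_k}+\frac{G^2}{\beta_k^2}\Big)\Big)=\frac{6A_i}{b_i}+O(n^{-1/2}).$$

Next, $\check x_{i,n}-x^*=\tau(\hat x-x^*)+M/n$, where

$$M=\sum_{k\le n}\big(1-\gamma_i(T_k-T_{k-1})\big)(x_{k-1}-x^*).$$

Each $\gamma_i(T_k-T_{k-1})$ is a standard exponential variable independent of the history up to $T_{k-1}$. Hence $\mathsf E\|M\|^2=nV_n$ and $\mathsf E(\tau-1)^2=1/n$. Jensen's inequality also gives $\mathsf E[\tau\|\hat x-x^*\|^2]\le V_n$.

The function $f$ is $mC$-Lipschitz. Using convexity when $\tau\le1$ and $f(\hat x)\ge f^*$ when $\tau>1$, we get

$$f(\check x_{i,n})-f^*\le\tau(f(\hat x)-f^*)+mC\Big((\tau-1)_+\|\hat x-x^*\|+\frac{\|M\|}n\Big).$$

By (10) and the Cauchy–Schwarz inequality, the expectation is at most $\Lambda_n/n+2mC\sqrt{V_n/n}$. The claim follows because $2\sqrt6<5$. ■

## V. Lower Bounds

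### A. Counter-Based Stepsizes

We now show that the rates above cannot be reached by changing the stepsize in (2). The stepsize rule may even depend on the network and on the horizon.

*Theorem 4:* Suppose that the rates $\gamma_i$ are not all equal. There is $c>0$, depending only on the network, with the following property. For every $N\ge2$ and $\bar a>0$, there is a problem in $\mathbb R^3$ with exact subgradients that satisfies Assumption 1 with $C=3$ and $R=1$. For this problem, with probability at least $1/2$,

$$f(x)-f^*\ge\frac c{(1+\bar a)\log N}$$

for every rule $a(\cdot)$ with values in $[0,\bar a]$ and every $x$ in the convex hull of all iterates that (2) produces during the first $N$ contacts.

*Proof:* Label the agents so that $\gamma_1<\gamma_2$, and fix $\theta\in(1,\gamma_2/\gamma_1)$. In this proof, $n$ indexes the contacts of the whole network, and $\Gamma_i(n)$ counts the updates of agent $i$ among the first $n$ contacts.

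*Step 1: the schedule.* By the strong law of large numbers, there is an integer $n_0\ge1$ such that, with probability at least $3/4$,

$$\Gamma_1(n)\le\max\{n_0,\Gamma_2(n)/\theta\}\quad\text{for all }n. \tag{11}$$

Let $P$ be the product of $k$ consecutive averaging matrices. Then $\mathsf E\|P-\frac1m\mathbb 1\mathbb 1^\top\|_F^2\le m\varrho^k$, where $\varrho<1$ is the second eigenvalue of the mean averaging matrix [2]. So $P$ has an entry below $1/(2m)$ with probability at most $4m^3\varrho^k$.

Let $k$ be the smallest integer with $k\ge\log_\theta N$ and $4m^3N\varrho^k\le1/4$. Then $k=O(\log N)$. With probability at least $1/2$, relation (11) holds and all such products within the first $N$ contacts have entries at least $1/(2m)$. Longer products inherit this bound. We work on this event.

*Step 2: the functions.* Put $H=2m+n_0+1$ and $\delta=1/(12k(m+H\bar a))$. For $x=(\xi,\eta,\zeta)$, let

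$$f_1(x)=(1+\delta)\xi_++\eta,\qquad f_2(x)=-\xi+(1+\delta)(-\eta)_++\delta|\zeta-1|,$$

and let the other functions vanish. At $\eta=0$, the oracle uses the zero subgradient of $(-\eta)_+$. Since $f(x)\ge\delta(|\xi|+|\eta|+|\zeta-1|)$, the minimum is $f^*=0$, attained at $(0,0,1)$. Also

$$f(x)\ge\varphi(x):=\delta(1+\xi-\eta-\zeta).$$

As $\varphi$ is affine, it suffices to show that $\varphi\ge\delta/2$ at every iterate.

*Step 3: the lead of the faster agent.* Let $\alpha_i(n)$ be the sum of the stepsizes used by agent $i$ in the first $n$ contacts. Let $U(n)$ be the part of $\alpha_2(n)$ that is used at points with $\eta\ge0$.

A subgradient step increases $\eta$ only from a negative value, and by at most $2\bar a$. Hence every iterate has $\eta\le2\bar a$. The sum of the agents' $\eta$-coordinates equals $(1+\delta)(\alpha_2-U)-\alpha_1$. Therefore

$$\alpha_2(n)-\alpha_1(n)\le U(n)+2m\bar a. \tag{12}$$

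Start from any index $n\le N$. While $\Gamma_2$ exceeds $n_0$, move back to the first index at which $\Gamma_2$ equals the current value of $\Gamma_1$. By (11), each move goes to an earlier index, and there are at most $k$ moves. The two agents use the same rule, so a move decreases $\alpha_2$ by exactly the current value of $\alpha_2-\alpha_1$. Since $U$ is nondecreasing, (12) gives

$$\alpha_2(n)\le k\big(U(n)+2m\bar a\big)+n_0\bar a.$$

Apply this at $n'=\max\{n-k,0\}$. We have $\alpha_2(n)\le\alpha_2(n')+k\bar a$, and (11) gives $\alpha_1(n)\le\alpha_2(n)+n_0\bar a$. Thus

$$\alpha_1(n)+\alpha_2(n)\le2kU(n')+3kH\bar a. \tag{13}$$

*Step 4: the error.* A step of agent 1 or 2 with stepsize $a$ changes $\varphi$ by at least $-2\delta^2a$. A step that is counted in $U$ changes it by at least $\delta a-2\delta^2a$.

After contact $n$, the value of $\varphi$ at any agent is $\delta$ plus a weighted sum of all past changes. The weights are entries of products of averaging matrices. They lie in $[0,1]$, and they are at least $1/(2m)$ for changes made up to contact $n'$. By (13), the value of $\varphi$ is at least

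$$\delta+\frac{\delta U(n')}{2m}-2\delta^2\big(2kU(n')+3kH\bar a\big)\ge\frac\delta2,$$

because $4\delta k\le1/(2m)$ and $6\delta kH\bar a\le1/2$. ■

By time $t$ there are $O(t)$ contacts with probability at least $3/4$. Hence the worst-case expected error of any average of the iterates of (2) is $\Omega(1/\log t)$. On the same class of problems, (8) gives $O(1/\sqrt t)$ uniformly.

### B. General Subgradient Methods

Call an algorithm a *span method* if it satisfies two conditions. First, each agent computes at most one subgradient per contact. Second, every vector that an agent queries, sends or outputs is a linear combination of the subgradients it has computed and the vectors it has received. Algorithm (3) with solver (S) is a span method. The next bound adapts a classical construction [14].

*Theorem 5:* For any network and any $t>0$, let $k=\lceil11\gamma_{\max}t+\log_2(2m)\rceil$. There is a problem in $\mathbb R^{2k}$, with exact subgradients and satisfying Assumption 1, on which the output at time $t$ of every span method has expected error at least $mCR/(2\sqrt{2k})$.

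*Proof:* Put $w=R/\sqrt{2k}$ and give every agent the function

$$f_j(x)=C\max\{0,\,w-x^{(1)},\dots,w-x^{(2k)}\},$$

where $x^{(l)}$ is the $l$-th coordinate. The minimum is $0$, attained at $w\mathbb 1$. Let the oracle use the smallest maximizing coordinate. At a point supported on the first $l$ coordinates, it returns a vector supported on the first $l+1$.

A contact therefore adds at most two coordinates to those known to its participants. To reach coordinate $2k$, the method needs a time-ordered chain of $k$ contacts in which consecutive contacts share an agent. The expected number of such chains in $[0,t]$ is at most

$$\frac{m(2\gamma_{\max}t)^k}{k!}\le m2^{-k}\le\frac12.$$

So, with probability at least $1/2$, the last coordinate of the output is zero. The error is then at least $mCw$. ■

Thus, for $\nu\le C$ and $b_j=\sqrt2G/R$, the leading term in (8) is asymptotically the best dimension-free bound for span methods, up to a factor $O(\sqrt{\gamma_{\max}/\gamma_{\min}})$.

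## VI. Discussion

For convex problems, the logarithmic rate is a limitation of the iteration (2), and the absence of coordination does not force it. With a few private vectors, the same pairwise averaging reaches the rate $O(1/\sqrt t)$, and the spectral gap enters only at order $1/t$.

The results have several limits. The upper bounds concern averaged iterates and constant contact rates. We have not optimized $K$, which grows as $(\chi_1\chi_2)^2$. When $\nu\gg C$, the bound (8) does not capture the gain from averaging independent errors across agents. Theorem 4 does not cover projected iterations or rules that differ between agents. Finally, [17] also treats smooth nonconvex functions, and we leave open whether Theorem 1 has an analogue for that class.
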